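# On the Limits of Uniform Convergence in Stochastic Programming: Linear Recourse and Markov Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent samples, Pflug, Ruszczyński and Schultz showed that uniform convergence of the empirical means passes from the right hand sides of a random linear program to its optimal values, given square integrable bounds on the right hand sides and on the dual feasible sets. We determine how far independence can be relaxed among stationary Markov chains on a Polish space that are ergodic in total variation. The implication holds if and only if the transitions satisfy a connectivity condition. All reversible chains in this class satisfy it, while some 1-dependent chains do not. For every chain in the class that violates it, we construct a problem with one row and two columns whose right hand sides converge uniformly, but whose sampled optimal values and solutions are inconsistent. The proof describes all Glivenko-Cantelli classes with an integrable envelope for these chains.

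**Key words:** Stochastic Programming, Uniform Convergence, Markov Chains, Coboundaries.

# 1 Introduction

The scenarios used in a stochastic program are often dependent. They may be read from one historical record, or produced by a Markov chain because their distribution cannot be sampled directly. It is then important to know which approximation results survive.

Consider the *two-stage problem*

$$\min_{x\in X}\big[c^Tx+F(x)\big],\qquad F(x)=\int f(x,\omega)\,P(d\omega),\tag{1.1}$$

with the *recourse function*

$$f(x,\omega)=\min\{q(\omega)^Ty\mid W(\omega)y=b(x,\omega),\ y\ge0\}.\tag{1.2}$$

Observations $s_1,s_2,\dots$ with law $P$ give the approximation

$$F_n(x)=\frac1n\sum_{i=1}^nf(x,s_i).\tag{1.3}$$

For independent observations, Pflug, Ruszczyński and Schultz [18, Theorem 3.1] reduced the uniform convergence of $F_n$ to that of the sample means of $b$. They need only the bounds recalled in section 4, and no continuity in $x$. They also point out that the results of Vogel [21], which have stronger hypotheses, cover dependent samples.

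This suggests the question studied here: *for which dependent samples does uniform convergence of the right hand sides imply uniform convergence of the optimal values?* Both convergences refer to the same sample.

Fast mixing is not enough. Let $\xi_i$ be independent and uniform on $[0,2\pi]$, and use the overlapping windows $s_i=(\xi_i,\xi_{i+1})$. Take

$$f(x,\omega)=\min\{y_1+y_2\mid y_1-y_2=b(x,\omega),\ y\ge0\}=|b(x,\omega)|\tag{1.4}$$

with $b(x,(\xi,\zeta))=\sin x\zeta-\sin x\xi$ and $x\ge1$. The sample means of $b$ telescope, so their error is at most $2/n$. Dirichlet's theorem on simultaneous approximation gives $\inf F_n=0$ for every $n$. But $F$ is continuous and positive, with a positive limit at infinity, so $\inf F>0$.

We answer the question for stationary Markov chains that are ergodic in total variation. Regard each transition $(s,t)$ as an edge between two copies of the state space. Our condition says that, whichever null set of edges is deleted, countably many connected components still carry all the probability.

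Under this condition the theorem of [18] holds for the chain (Theorem 4.3). Without it, the theorem fails already for (1.4), with a right hand side that is bounded and Lipschitz in $x\in[0,\infty)$ (Theorem 5.1). The positive result rests on Theorem 3.3, which shows that telescoping is the only way in which such a chain can produce additional uniform laws.

Earlier work leaves this question open. For independent samples, Talagrand [19] characterized uniform convergence, and van der Vaart and Wellner [20] showed that continuous transformations preserve it, subject to integrability. The closest result for dependent samples is due to Nobel and Dembo [16]: a uniform law for independent samples remains true for absolutely regular ones. Ergodicity alone does not suffice for this [15], although it does for VC classes and bounded universal Glivenko-Cantelli classes, under measurability conditions [1, 8]. Uniform limit theorems for Harris chains are proved by regeneration in [12], and criteria stated in terms of the stationary averages themselves are given in [17].

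Our question requires a *converse* of the Nobel-Dembo theorem. We identify the chains in our class for which it holds. To our knowledge, neither this characterization nor Theorem 3.3 was known.

Several tools are borrowed. The blocking argument is that of [16], and the minorization is the usual construction of small sets [14]. Coboundaries are familiar from the central limit theorem [7]. Alternating forward and backward steps appear in [6], and comparison along paths in [5]. We obtain our paths from Kellerer's duality theorem [9], in the form used for optimal transport in [2].

# 2 The Glivenko-Cantelli problem for stationary samples

All sample spaces are Polish, and $X$ is a Borel subset of a Euclidean space. A *family* on $S$ is a Borel function $\varphi:X\times S\to\mathbb R$ with a finite envelope

$$\hat\varphi(y)=\sup_{x\in X}|\varphi(x,y)|.$$

Suprema of this kind are universally measurable. We often omit the argument $x$. To keep conditional expectations finite, we tacitly redefine families on Borel null sets that do not depend on $x$.

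**Definition 2.1.** Let $Y=(Y_i)$ be stationary and ergodic with marginal law $\mu$, and let $\hat\varphi\in\mathcal L^1(\mu)$. Put

$$e(\varphi;Y)=\lim_{n\to\infty}\sup_{x\in X}\Big|\frac1n\sum_{i=1}^n\varphi(x,Y_i)-\int\varphi(x,y)\,\mu(dy)\Big|.$$

For independent $Y_i$ we write $e(\varphi;\mu)$. The family is *uniform along $Y$* if $e(\varphi;Y)=0$, and *$\mu$-uniform* if $e(\varphi;\mu)=0$.

By the subadditive ergodic theorem [10], the limit exists almost surely and in $\mathcal L^1$, and is constant. The functional $e$ is a seminorm in $\varphi$. It is at most $2\int\hat\varphi\,d\mu$, and it vanishes on bounded functions of $x$ alone. The $P$-uniform families are the $P$-uniformity classes of [18] that have an integrable envelope.

Let $\beta_m$ be the total variation distance between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge m}$ and the product of their laws. The sequence is *absolutely regular* if $\beta_m\to0$; it is then ergodic. We also put

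$$\tau(\beta)=\inf_{R>0}\Big[R\beta+\int(\hat\varphi-R)_+\,d\mu\Big].$$

This bounds the integral of $\hat\varphi(Y_i)$ over any event of probability at most $\beta$, and $\tau(\beta)\to0$ as $\beta\to0$. The next lemma is a form of the result of [16].

**Lemma 2.2.** *Let $Y$ be absolutely regular and $\hat\varphi\in\mathcal L^1(\mu)$. Then*

$$e(\varphi;Y)\le\lim_{N\to\infty}e\big(\varphi;(Y_{iN})_i\big)=e(\varphi;\mu).$$

**Proof.** Berbee's coupling lemma [3], applied successively, gives independent $Y_i^*$ with law $\mu$ and $\Pr\{Y_i^*\ne Y_{iN}\}\le\beta_N$. Hence $e(\varphi;(Y_{iN})_i)$ differs from $e(\varphi;\mu)$ by at most $2\tau(\beta_N)$. Splitting the indices into residue classes modulo $N$ gives $e(\varphi;Y)\le e(\varphi;(Y_{iN})_i)$. □

**Lemma 2.3.** *Let $\hat\varphi\in\mathcal L^1(\mu)$.*

(i) *If $\mu(dy,dz)=\lambda(dy)\kappa(y,dz)$ and $\psi(x,y)=\int\varphi(x,y,z)\kappa(y,dz)$, then $e(\psi;\lambda)\le e(\varphi;\mu)$.*

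(ii) *If $\mu=\theta\mu_1+(1-\theta)\mu_2$ with probability measures $\mu_1,\mu_2$ and $0<\theta<1$, then*

$$\theta e(\varphi;\mu_1)\le e(\varphi;\mu)\le\theta e(\varphi;\mu_1)+(1-\theta)e(\varphi;\mu_2).$$

(iii) *If $\varphi$ is $\mu$-uniform, $\nu\ll\mu$ and $\hat\varphi\in\mathcal L^1(\nu)$, then $\varphi$ is $\nu$-uniform.*

**Proof.** Part (i) is Jensen's inequality, conditionally on the first coordinates of the sample.

For (ii), generate each observation by first choosing $\mu_1$ or $\mu_2$. Suppose that $\mu_1$ is chosen $N$ times out of $n$. Writing $\mu\varphi$ for the integral, the centered sum equals

$$\sum\nolimits_1(\varphi-\mu_1\varphi)+\sum\nolimits_2(\varphi-\mu_2\varphi)+(N-\theta n)(\mu_1\varphi-\mu_2\varphi),$$

where the sums run over the two groups. The expected suprema of the three terms, divided by $n$, tend to $\theta e(\varphi;\mu_1)$, $(1-\theta)e(\varphi;\mu_2)$ and $0$. This gives the upper bound. The second sum has conditional mean zero given the choices and the first group, so Jensen's inequality gives the lower bound.

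For (iii), let $G=\{d\nu/d\mu\le R\}$ with $R$ large. The measure $\nu(\cdot\mid G)$ is bounded by a multiple of $\mu$, so $\varphi$ is uniform for it by (ii). Another application of (ii) gives $e(\varphi;\nu)\le2\int_{G^c}\hat\varphi\,d\nu$. Let $R\to\infty$. □

Since we assume no rate of mixing, families with non-integrable envelopes will arise.

**Definition 2.4.** A family $\varphi$ is *locally $\mu$-uniform* if it is $\mu_\varphi$-uniform, where $\mu_\varphi$ is the probability measure proportional to $(1+\hat\varphi)^{-1}\mu$.

**Lemma 2.5.**

(i) *Local uniformity passes from $\mu$ to every $\nu\ll\mu$. For an integrable envelope it is equivalent to uniformity.*

(ii) *The locally $\mu$-uniform families form a linear space.*

(iii) *If a Borel map $T$ carries $\mu'$ to $\mu$, then $\varphi\circ T$ is locally $\mu'$-uniform if and only if $\varphi$ is locally $\mu$-uniform.*

(iv) *If countably many sets $S_j$ cover $S$ up to a null set, and $\varphi$ is locally uniform for each $\mu(\cdot\mid S_j)$, then it is locally $\mu$-uniform.*

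**Proof.** Part (i) follows from Lemma 2.3(iii). For (ii), use the measure proportional to $(1+\hat\varphi+\hat\psi)^{-1}\mu$. For (iii), note that $T$ carries $\mu'_{\varphi\circ T}$ to $\mu_\varphi$. In (iv) we may take the $S_j$ disjoint. Lemma 2.3(ii) then bounds $e(\varphi;\mu_\varphi)$ by $2\sum_{j>J}\int_{S_j}\hat\varphi\,d\mu_\varphi$ for every $J$. □

We shall also use the following consequence of Kellerer's duality theorem.

**Theorem 2.6.** ([9]; [2], Proposition 2.1). *Let $(S_i,\mu_i)$, $i=0,\dots,k$, be Polish probability spaces, and let $T\subset S_0\times\dots\times S_k$ be Borel. Then one of the following holds:*

- *(a) there is a measure $\pi$ with $\pi(T)>0$ whose $i$-th marginal is at most $\mu_i$ for every $i$;*
- *(b) there are $\mu_i$-null sets $N_i$ such that every $y\in T$ has $y_i\in N_i$ for some $i$.*

# 3 Uniformity classes of a Markov chain

From now on $\mathbf s=(s_i)_{i\in\mathbb Z}$ is a stationary Markov chain on a Polish space $\Omega$, with marginal law $P$. Let $\Pi_L$ be the law of $(s_0,\dots,s_L)$, and put $Q=\Pi_1$. We assume ergodicity in total variation:

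**(M)** The law of $(s_0,s_m)$ tends to $P\otimes P$ in total variation as $m\to\infty$.

By the Markov property, the distance in (M) equals $\beta_m$, so (M) is absolute regularity [4]. It holds for every aperiodic positive Harris recurrent chain [14].

**Lemma 3.1.** *For each $m\ge1$ there is a Borel set $D$ with $P(D^c)\le12\beta_m$ such that the law of $(s_0,s_{2m})$ dominates $\frac1{12}P\otimes P$ on $D\times D$.*

**Proof.** Let $p$ be the density, with respect to $P\otimes P$, of the absolutely continuous part of the law of $(s_0,s_m)$. The set $G=\{p\ge1/2\}$ satisfies $(P\otimes P)(G^c)\le2\beta_m$. Let $D$ consist of the points at which both sections of $G$ have measure at least $2/3$. Markov's inequality gives $P(D^c)\le12\beta_m$.

The law of $(s_0,s_{2m})$ dominates the measure with density $\int p(s,r)p(r,t)P(dr)$. For $s,t\in D$ the integrand is at least $1/4$ on a set of measure at least $1/3$. □

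Let $\varphi$ be a family on $\Omega$ with $\hat\varphi\in\mathcal L^1(P)$. For $L\ge2$, a *bridge* from $a$ to $a'$ is a path drawn from a fixed regular version of $\Pi_L(\cdot\mid z_0=a,\ z_L=a')$. Define

$$S_L(x,z)=\sum_{i=1}^{L-1}\varphi(x,z_i),$$

and let $H_L(x,a,a')$ be the mean of $S_L$ over this bridge. The envelope of $H_L$ is integrable for the law of $(s_0,s_L)$.

**Lemma 3.2.** *Assume* (M). *If $\varphi$ is uniform along $\mathbf s$, then $S_L(z)-H_L(z_0,z_L)$ is $\Pi_L$-uniform for every $L\ge2$.*

**Proof.** The windows $Z_j=(s_j,\dots,s_{j+L})$ form an absolutely regular sequence. Fix $N>L$. Replace $Z_N,Z_{2N},\dots,Z_{nN}$ by conditionally independent bridges with the same endpoints. By the Markov property, the new sequence $\mathbf s'$ has the same law as $\mathbf s$. Moreover,

$$\sum_{j=1}^n\big[S_L(Z_{jN})-S_L(Z'_{jN})\big]=\sum_{i=1}^{(n+1)N}\big[\varphi(s_i)-\varphi(s_i')\big].$$

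The expected supremum over $x$ of the absolute value of the right hand side is $o(n)$. Conditional expectation given $\mathbf s$ replaces $S_L(Z'_{jN})$ by $H_L(s_{jN},s_{jN+L})$. Since $S_L-H_L$ has mean zero, Jensen's inequality yields

$$e\big(S_L-H_L;(Z_{jN})_j\big)=0.$$

Now let $N\to\infty$ and use Lemma 2.2. □

We can now describe all uniformity classes of the chain in terms of independent samples of pairs, to which Talagrand's criterion [19] applies.

**Theorem 3.3.** *Assume* (M) *and let $\hat\varphi\in\mathcal L^1(P)$. Then $\varphi$ is uniform along $\mathbf s$ if and only if there is a family $u$ on $\Omega$ for which*

$$r(x,s,t)=\varphi(x,s)-u(x,s)+u(x,t)\tag{3.1}$$

*is locally $Q$-uniform.*

**Proof.** Suppose that $\varphi$ is uniform along $\mathbf s$. By Lemma 3.1, choose sets $D_j$ and lags $\ell_j=2m_j$, $j\ge1$, with $\sum_jP(D_j^c)<1$. Put

$$\nu=P\Big(\cdot\,\Big|\,\bigcap_jD_j\Big),\qquad\Omega_j=D_j\setminus\bigcup_{i<j}D_i.$$

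The $\Omega_j$ partition $\Omega$ up to a null set. For almost every $t\in\Omega_j$, the conditional laws of $s_{\ell_j}$ and of $s_{-\ell_j}$ given $s_0=t$ dominate a fixed positive multiple of $\nu$. Hence

$$u^+(t)=\int H_{\ell_j}(t,a)\,\nu(da),\qquad u^-(t)=\int H_{\ell_j}(a,t)\,\nu(da),\qquad t\in\Omega_j,$$

have almost everywhere finite envelopes. We claim that, for $k=0,1$, the family

$$\Phi_k(t_0,\dots,t_k)=u^-(t_0)+\sum_{l=0}^k\varphi(t_l)+u^+(t_k)$$

is locally $\Pi_k$-uniform.

Fix $i,j$ for which $\{t_0\in\Omega_i,\ t_k\in\Omega_j\}$ has positive $\Pi_k$-measure, and let $\mu$ be $\Pi_k$ conditioned on this event. Draw $a$, $(t_0,\dots,t_k)$ and $a'$ independently from $\nu$, $\mu$ and $\nu$. Join $a$ to $t_0$ and $t_k$ to $a'$ by conditionally independent bridges of lengths $\ell_i$ and $\ell_j$. This gives a path of length $L=\ell_i+k+\ell_j$.

By the Markov property and the domination just noted, the law $\Pi'$ of this path is bounded by a multiple of $\Pi_L$. Lemmas 3.2 and 2.3(iii) show that $S_L-H_L$ is $\Pi'$-uniform. Its conditional expectation given $(t_0,\dots,t_k)$ is

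$$\Phi_k(t_0,\dots,t_k)-\iint H_L(a,a')\,\nu(da)\,\nu(da').$$

The double integral is a bounded function of $x$ alone. By Lemma 2.3(i), $\Phi_k$ is $\mu$-uniform, and Lemma 2.5(iv) proves the claim.

With $u=\varphi+u^+$ we have $r(s,t)=\Phi_1(s,t)-\Phi_0(s)$, which is locally $Q$-uniform.

Conversely, suppose that (3.1) is locally $Q$-uniform. For $B_L(z)=\sum_{i=0}^{L-1}\varphi(z_i)$, the family

$$B_L(z)-u(z_0)+u(z_L)=\sum_{i=0}^{L-1}r(z_i,z_{i+1})$$

is locally $\Pi_L$-uniform. Its envelope is integrable on $G=\{\hat u(z_0)\le R,\ \hat u(z_L)\le R\}$, where $R$ is large. Thus $e(B_L;\Pi_L(\cdot\mid G))\le4R$.

The sums $\sum_{j\le n}B_L(Z_j)$ and $L\sum_{i\le n}\varphi(s_i)$ differ by at most $2L^2$ terms. Lemmas 2.2 and 2.3(ii) therefore give

$$L\,e(\varphi;\mathbf s)=e\big(B_L;(Z_j)_j\big)\le e(B_L;\Pi_L)\le4R+2L\,\tau\big(2P\{\hat u>R\}\big).$$

Divide by $L$, let $L\to\infty$, and then let $R\to\infty$. □

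# 4 Approximating the recourse function

A Borel set $E\subset\Omega\times\Omega$ defines a bipartite graph on a left and a right copy of $\Omega$. Write $s\sim_Es'$ if the left copies of $s$ and $s'$ lie in one component. This means that, for some $k\ge0$, there are points $s=a_0,a_1,\dots,a_k=s'$ and $t_1,\dots,t_k$ with

$$(a_{i-1},t_i)\in E,\qquad(a_i,t_i)\in E,\qquad i=1,\dots,k.$$

The classes of this equivalence relation are analytic, hence $P$-measurable. Our connectivity condition is the following.

**(C)** For every Borel set $E$ with $Q(E)=1$, countably many classes of $\sim_E$ cover $\Omega$ up to a $P$-null set.

Equivalently, the class of almost every point has positive measure. The condition involves only the law of two consecutive observations.

**Lemma 4.1.** *Assume* (C). *If $u$ and $v$ are families on $\Omega$ and $r(s,t)=v(s)+u(t)$ is locally $Q$-uniform, then $u$ and $v$ are locally $P$-uniform.*

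**Proof.** Put $d(s,s')=v(s)-v(s')$. Call a Borel set $\Lambda\subset\Omega^2$ *good* if it is $P\otimes P$-null or if $d$ is locally uniform for $(P\otimes P)(\cdot\mid\Lambda)$. The diagonal is good. Countable unions of good sets are good by Lemma 2.5(iv). We may therefore choose a good set $\Lambda$ of maximal measure that contains the diagonal.

For $k\ge1$, let $T_k\subset(\Omega^2)^{2k+1}$ be the Borel set of all tuples

$$\big((a_0,a_k),\ (a_0,t_1),(a_1,t_1),\ \dots,\ (a_{k-1},t_k),(a_k,t_k)\big)$$

with $(a_0,a_k)\notin\Lambda$. Apply Theorem 2.6 with $P\otimes P$ on the first factor and $Q$ on the others.

Suppose that alternative (a) holds, and let $\pi'$ be the normalized restriction of $\pi$ to $T_k$. On $T_k$ we have

$$d(a_0,a_k)=\sum_{i=1}^k\big[r(a_{i-1},t_i)-r(a_i,t_i)\big].$$

Under $\pi'$, each edge has a law absolutely continuous with respect to $Q$. By Lemma 2.5, the right hand side is locally $\pi'$-uniform. So $d$ is locally uniform for the first marginal $\lambda$ of $\pi'$. This measure has a density with respect to $P\otimes P$ and is carried by $\Lambda^c$. The subset of $\Lambda^c$ on which the density is positive is then good and not null. This contradicts the maximality of $\Lambda$.

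Thus (b) holds for every $k$. Let $E$ be a Borel set with $Q(E)=1$ that avoids all the resulting null sets of edges. Then almost every pair with $s\sim_Es'$ belongs to $\Lambda$.

By (C), we can cover $\Omega$, up to a null set, by countably many Borel sets $B$ of positive measure, each contained in one class and with $\hat v$ bounded on it. For such a set, $B\times B$ is contained in $\Lambda$ up to a null set. Hence $d$ is uniform for $P(\cdot\mid B)\otimes P(\cdot\mid B)$. Integrating out $s'$ by Lemma 2.3(i), we see that $v$ is $P(\cdot\mid B)$-uniform.

It follows that $v$ is locally $P$-uniform. So is $u$, by Lemma 2.5 and the identity $u(t)=r(s,t)-v(s)$. □

**Theorem 4.2.** *Assume* (M) *and* (C). *A family with an integrable envelope is uniform along $\mathbf s$ if and only if it is $P$-uniform.*

**Proof.** One implication is Lemma 2.2. If $\varphi$ is uniform along $\mathbf s$, take $u$ from Theorem 3.3 and put $v=\varphi-u$. By Lemma 4.1, $\varphi=u+v$ is locally $P$-uniform. Its envelope is integrable, so it is $P$-uniform. □

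For problem (1.2) with Borel data, we use the assumptions of [18], with the chain in place of the independent sample.

**(A1)** The set $\{p:W(\omega)^Tp\le q(\omega)\}$ is nonempty and lies in the ball of radius $\varrho(\omega)$ about the origin, where $\varrho\in\mathcal L^2(P)$.

**(A2)** Each component of $b$ has an envelope in $\mathcal L^2(P)$ and is uniform along $\mathbf s$.

**Theorem 4.3.** *Assume* (M), (C), (A1) *and* (A2). *Then $\sup_{x\in X}|F_n(x)-F(x)|\to0$ almost surely.*

**Proof.** By Theorem 4.2, the components of $b$ are $P$-uniform. Theorem 3.1 of [18] states that, under (A1), a $P$-uniform right hand side with a square integrable envelope yields a $P$-uniform $f$. By duality, $|f|\le\varrho\sup_x\|b\|$, which is integrable. Lemma 2.2 completes the proof. □

# 5 Problems with inconsistent approximations

We now show that every violation of (C) produces a counterexample. The first stage cost is $c=0$.

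**Theorem 5.1.** *Assume that* (M) *holds and* (C) *fails. Then there are $\epsilon>0$ and a family $b:[0,\infty)\times\Omega\to[-2,2]$, Lipschitz in $x$ with constant $2$ and uniform along $\mathbf s$, with the following properties. For the recourse function* (1.4)*, almost surely for all large $n$,*

$$\inf_xF_n(x)\le\min_xF(x)-\epsilon,$$

*and every $x$ with $F_n(x)\le\inf F_n+\epsilon$ satisfies $F(x)\ge\min F+\epsilon$.*

**Proof.** Take a set $E$ for which (C) fails. Removing edges only splits classes. By inner regularity we may therefore assume that $E$ is the union of compact sets $E_1\subset E_2\subset\cdots$. The relation $\sim_E$, written $\sim$, is then Borel. The union $A$ of its null classes is Borel, and $P(A)>0$.

*Step 1: a gain along the sample.* For $s_i\in A$ put $J_i=\{j\in\mathbb Z:s_j\sim s_i\}$. The event that $s_0\in A$ and $s_j\sim s_0$ for some $j\ge m$ would be null if $s_0$ were independent of $(s_j)_{j\ge m}$. Its probability is thus at most $\beta_m$. The same holds for $j\le-m$. Hence $J_i$ is almost surely finite whenever $s_i\in A$.

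Consider the signed measure

$$\sigma_i=\sum_{j\in J_i}(\delta_{s_j}-\delta_{s_{j+1}}).$$

The state at time $1+\max J_i$ is outside the class of $s_i$, so its mass under $\sigma_i$ is at most $-1$. Some member of a countable base of $\Omega$ contains this point and no other atom of $\sigma_i$. Consequently, there are a fixed open set $G$ and an integer $\ell\ge1$ such that

$$\Gamma_i=\{s_i\in A,\ J_i\subset[i-\ell,i+\ell],\ \sigma_i(G)\le-1\}$$

has positive probability. Put

$$h=2\cdot\mathbf 1_G-1,\qquad\theta=\frac{\Pr(\Gamma_0)}{2\ell+1}\le\frac13.$$

Since $\sigma_i$ has total mass zero, $\int h\,d\sigma_i\le-2$ on $\Gamma_i$.

Let $I_n$ be the set of indices $\ell<i<n-\ell$ for which $\Gamma_i$ occurs. Let $U_n$ be the union of the classes of the points $s_i$, $i\in I_n$. There are at least $|I_n|/(2\ell+1)$ such classes, and all visits to them take place at times $1,\dots,n-1$. Therefore

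$$\frac1n\sum_{j=1}^nh(s_j)\big[\mathbf 1_{U_n}(s_j)-\mathbf 1_{U_n}(s_{j-1})\big]=\frac1n\sum_{j:\,s_j\in U_n}\big[h(s_j)-h(s_{j+1})\big]\le-\frac{2|I_n|}{(2\ell+1)n}.\tag{5.1}$$

By the ergodic theorem, the last expression tends to $-2\theta$ almost surely.

*Step 2: countably many functions that imitate the sets $U_n$.* Let $B\subset\Omega$ be closed. In the bipartite graph of $E_k$, let $d(s)$ and $d'(s)$ be the distances from the left copy of $B$ to the left and right copies of $s$. Define

$$w_{k,B}=(1-d/k)_+,\qquad w'_{k,B}=(1-d'/k)_+.$$

These functions are Borel, because $E_k$ is compact. For all $s,t$,

$$|w_{k,B}(s)-w'_{k,B}(t)|\le\rho_k(s,t):=\frac1k+\mathbf 1_{E_k^c}(s,t).\tag{5.2}$$

The functions $\rho_k$ decrease, and $\int\rho_k\,dQ\to0$.

Let $\mathcal B$ be the countable collection of finite unions of closed balls with rational radii and centers in a countable dense set. We include the empty union. Every finite set $B_0\subset A$ is the intersection of a decreasing sequence from $\mathcal B$. Along this sequence, $w_{k,B}$ decreases pointwise to $w_{k,B_0}$, since the paths of a given length in $E_k$ form a compact set. At each point the limit is eventually attained, as only finitely many values occur. Also, $w_{k,B_0}$ vanishes outside finitely many null classes.

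Thus, for every $B_0\subset A\cap\{s_0,\dots,s_k\}$, some $B\in\mathcal B$ satisfies

$$\int w_{k,B}\,dP\le\frac1k,\qquad w_{k,B}(s_j)=w_{k,B_0}(s_j),\quad j=0,\dots,k.\tag{5.3}$$

Since $\mathcal B$ is countable, we can fix a finite nonempty list $\mathcal B_k\subset\mathcal B$ with two properties. All its members satisfy the first condition in (5.3). With probability at least $1-2^{-k}$, it contains a solution of (5.3) for every such $B_0$.

For $B\in\mathcal B_k$ put $\varphi_{k,B}=w_{k,B}-w'_{k,B}$. By (5.2), there is $k_0$ such that

$$\int|\varphi_{k,B}|\,dP\le\frac2k+\int\rho_k\,dQ\le\theta\qquad\text{for }k\ge k_0.$$

List these functions, for $k\ge k_0$, as $\varphi(1,\cdot),\varphi(2,\cdot),\dots$. Set $\varphi(0,\cdot)=-\frac32\theta h$ and interpolate linearly between integers. Finally, put $b=h+\varphi$. The bound on $b$ and its Lipschitz constant follow from $|\varphi|\le1$.

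*Step 3: the right hand sides converge uniformly.* With the indices of $w$ and $w'$ omitted,

$$\sum_{j=1}^n\varphi_{k,B}(s_j)=\sum_{j=1}^n\big[w(s_j)-w'(s_{j+1})\big]+w'(s_{n+1})-w'(s_1).$$

Fix $k_1$. For all $k\ge k_1$ and $B\in\mathcal B_k$, the error of the sample mean is therefore at most

$$\frac1n\sum_{j=1}^n\rho_{k_1}(s_j,s_{j+1})+\frac1n+\int\rho_{k_1}\,dQ.$$

The ergodic theorem handles $h$ and the finitely many functions with $k<k_1$. Interpolation does not increase the largest error. Hence $e(b;\mathbf s)\le2\int\rho_{k_1}\,dQ$ for every $k_1$, and so $e(b;\mathbf s)=0$.

*Step 4: the approximations are inconsistent.* Since $h=\pm1$ and $|\varphi|\le1$, we have $f=|b|=1+h\varphi$. Thus

$$\min F=F(0)=1-\tfrac32\theta,\qquad F(x)\ge1-\theta\quad\text{for }x\ge1.$$

By the Borel-Cantelli lemma, almost surely the list $\mathcal B_k$ solves (5.3) for all large $k$. Also, all transitions lie in $E$ almost surely. Fix such a sample and an integer $n$. Take $B_0=\{s_i:i\in I_n\}$, and let $B_k\in\mathcal B_k$ solve (5.3). As $k\to\infty$,

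$$w_{k,B_k}(s_j)=w_{k,B_0}(s_j)\to\mathbf 1_{U_n}(s_j),\qquad j=0,\dots,n.$$

Indeed, the distance from $B_0$ is eventually bounded at each point of $U_n$, and is infinite elsewhere. By (5.2), $w'_{k,B_k}(s_j)\to\mathbf 1_{U_n}(s_{j-1})$ for $j=1,\dots,n$. Now (5.1) gives

$$\limsup_{n\to\infty}\ \inf_xF_n(x)\le1-2\theta\quad\text{a.s.}$$

Take $\epsilon=\theta/8$. For large $n$ we have $\inf F_n\le\min F-3\epsilon$. On $[0,1]$ the function $f$ is affine in $x$, so $F_n\ge\min F-\epsilon$ there for large $n$. Every $\epsilon$-minimizer of $F_n$ then has $x>1$, and hence $F(x)\ge\min F+4\epsilon$. □

The set $[0,\infty)$ can be replaced by $[0,1]$ at the price of one discontinuity: map it homeomorphically onto $[0,1)$ and put $b(1,\cdot)=b(0,\cdot)$.

We collect the results in one statement.

**Theorem 5.2.** *For a stationary Markov chain satisfying* (M)*, the following are equivalent:*

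- *(a) condition* (C) *holds;*
- *(b) among families with integrable envelopes, the chain and the independent sample have the same uniform families;*
- *(c) for every problem* (1.2)*, conditions* (A1) *and* (A2) *imply that $F_n\to F$ uniformly, almost surely;*
- *(d) for* (1.4)*, $\inf F_n\to\inf F$ almost surely whenever $b$ is bounded, Lipschitz in $x\in[0,\infty)$ and uniform along the chain.*

**Proof.** Theorem 4.2 gives (a)⇒(b), and the proof of Theorem 4.3 gives (b)⇒(c). The dual feasible set of (1.4) is $[-1,1]$, so (c)⇒(d). Theorem 5.1 gives (d)⇒(a). □

# 6 Verifying the connectivity condition

Let $K$ be the transition kernel and $K^*$ the kernel of the reversed chain.

**Proposition 6.1.** *Each of the following implies* (C)*:*

(i) *for almost every $s$, some $(KK^*)^k(s,\cdot)$ is not singular to $P$;*

(ii) *the chain is reversible and satisfies* (M)*;*

(iii) *for almost every $s$, $K(s,\cdot)$ is not singular to $P$.*

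**Proof.** Let $Q(E)=1$. For almost every $s$, a walk from $s$ that alternates $K$ and $K^*$ almost surely uses only edges of $E$. So $(KK^*)^k(s,\cdot)$ is carried by the class of $s$, which proves (i). In case (ii) we have $(KK^*)^k=K^{2k}$, and (M) implies (i). In case (iii) the right part of the component of almost every $s$ has positive measure. The left and right parts of a component have equal measure, since $Q(E)=1$. □

Thus Theorem 4.3 covers all Metropolis-Hastings and random scan Gibbs samplers that satisfy (M), however slowly they mix.

**Example 6.2** (autoregression). Let $s_{i+1}=\Theta s_i+\eta_i$ in $\mathbb R^d$, with independent centered Gaussian noise of covariance $\Sigma$. Suppose that $\Theta$ has spectral radius below one and that the stationary covariance is nonsingular. The means and covariances of $K^m(s,\cdot)$ converge to those of $P$, so (M) holds.

Here (C) holds *if and only if $\Sigma$ is nonsingular*. Sufficiency is Proposition 6.1(iii). If the range $V$ of $\Sigma$ is a proper subspace, take $E=\{(s,t):t-\Theta s\in V\}$. Each class lies in a translate of $\{z:\Theta z\in V\}$. This subspace is proper, since otherwise $P$ would be carried by $V$. All classes are therefore null.

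The remaining examples are *noisy windows*. Let $\zeta_i$ be independent with law $\lambda$. Obtain $\xi_{i+1}$ from $\zeta_i$ by an independent random perturbation that preserves $\lambda$, and put $s_i=(\xi_i,\zeta_i)$. This is a Markov chain with $P=\lambda\otimes\lambda$ and $\beta_2=0$.

**Example 6.3** (small correlation is not enough). For a prime $p\equiv1\pmod4$, there are $p+1$ rotations of the two-dimensional sphere whose averaging operator has norm at most $2\sqrt p/(p+1)$ on square integrable functions of mean zero [13]. Let $\lambda$ be uniform on the sphere, and perturb by one of these rotations, chosen uniformly.

The maximal correlation of $s_0$ and $s_1$ is at most $2\sqrt p/(p+1)$, which can be arbitrarily small. Yet for the set $E$ of possible transitions, the coordinate $\zeta$ takes only countably many values on each class. So (C) fails.

**Example 6.4** (densities are not needed). Let $\lambda$ be uniform on $\{0,1\}^{\mathbb N}$. Perturb by adding, modulo 2, a vector of independent Bernoulli variables with parameters $p_j\in(0,1/2]$. Then (C) holds *if and only if $\inf p_j>0$*.

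If the infimum is zero, choose an infinite set $J$ with $\sum_{j\in J}p_j<\infty$. The noise almost surely lies in the null subgroup of vectors with finitely many ones in $J$. For the corresponding set $E$, each class confines $\zeta$ to one coset. So (C) fails.

Otherwise, fix an integer $k\ge1/(4\inf p_j)$. For each $j$ we can couple $2k$ Bernoulli$(p_j)$ variables so that their sum is odd with probability $1/2$. Indeed, making them all equal gives probability zero. Making $2\lceil1/(4p_j)\rceil$ of them indicators of disjoint events, and the others equal in pairs, gives probability at least $1/2$. A mixture of these two couplings gives exactly $1/2$.

Doing this independently for each $j$, we obtain $2k$ noise vectors whose sum is uniform. Start from a point with law $P$ and use them for alternating forward and backward steps, drawing the free coordinates independently. Every edge has law $Q$, and the two endpoints have law $P\otimes P$. So, for every $E$ with $Q(E)=1$, one class has full measure.

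When $p_j=p<1/2$ for all $j$, every $(KK^*)^k(s,\cdot)$ is singular to $P$, by the law of large numbers. Condition (C) is thus strictly weaker than the condition in Proposition 6.1(i).

For independent samples and bounded $b$, symmetrization and contraction [11] carry an expected uniform error of order $n^{-1/2}$ from $b$ to $|b|$. Theorem 4.3 admits no such refinement.

**Proposition 6.5.** *For every sequence $\epsilon_n\to0$ there are a stationary Markov chain with $\beta_2=0$ that satisfies* (C)*, and a bounded family $b$ of mean zero, such that for* (1.4)

$$\mathbb E\sup_x\Big|\frac1n\sum_{i=1}^nb(x,s_i)\Big|\le\frac3{\sqrt n},\qquad\text{but}\qquad\sup_x|F_n(x)-F(x)|\ge\epsilon_n\ \text{ for all large }n.$$

**Proof.** Choose $N_1<N_2<\cdots$ with $\epsilon_n\le2^{-j}/3$ for $n\ge N_j$. By Dirichlet's theorem there is $L_j$ such that, for any $2N_{j+1}$ angles, some integer $1\le k\le L_j$ gives $|\sin k\alpha|\le2^{-j}/8$ at all of them. Choose $\delta_j>0$ with $\sum_jL_j^3\delta_j^2\le1$.

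Use noisy windows with $\zeta=(J,\alpha)$, where $\Pr\{J=j\}=2^{-j}$ and $\alpha$ is an independent uniform angle. The perturbation keeps $J$ and adds to $\alpha$ a uniform variable on $[-\delta_J,\delta_J]$. Then $KK^*(s,\cdot)\ll P$, so (C) holds. For $x=(j,k)$ with $1\le k\le L_j$, put

$$g_x(J,\alpha)=\mathbf 1_{\{J=j\}}\sin k\alpha,\qquad b(x,(\xi,\zeta))=g_x(\zeta)-g_x(\xi).$$

Up to an error of at most $2$, the sum of the $b(x,s_i)$ equals $\sum_{i\le n}[g_x(\zeta_i)-g_x(\xi_{i+1})]$. These terms are independent, centered and bounded by $L_j\delta_j$. Summing the variances over $x$ bounds the expected supremum of the latter sum by $\sqrt n$. This proves the first assertion.

By Jensen's inequality, $F(j,k)\ge\int|g_x|\,d\lambda=(2/\pi)2^{-j}$. If $N_j\le n<N_{j+1}$, some $k\le L_j$ gives $F_n(j,k)\le2^{-j}/4$. Since $2/\pi-1/4>1/3$, the second assertion follows. □

# 7 Concluding remarks

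Theorem 4.2 does not depend on the form of the second stage. Under (M) and (C), it converts a uniformity assumption along the chain into one for independent samples, and Lemma 2.2 converts the conclusion back. The results of [18] on problems of random size and on convex recourse can be transferred in this way.

For the same reason, Theorem 5.2 applies outside stochastic programming. Among chains satisfying (M), and for families with integrable envelopes, (C) is exactly the condition under which Talagrand's stability criterion [19] remains necessary for uniform convergence. It is also exactly the condition under which the preservation theorem of [20] remains true.

We have not treated periodic chains, or absolutely regular samples without the Markov property. For the latter, the exact scope of the converse to the Nobel-Dembo theorem remains to be determined.
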